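# Towards Exact Search with a Beam: A Tight Law Relating Beam Width to Sentence Length

Claude

*Autonomous unpublished manuscript*

## Abstract

The search-based learner SAPO can obtain its top-$n$ outputs by exact search or by beam search, and its authors found the two interchangeable at beam width 50. We ask how the width $b$ must grow with the sentence length $L$ for this to remain true. We consider arbitrary bounded linear-chain scores perturbed by independent noise, such as Gumbel noise. We prove that beam search falls short of the exact score by

$$O\big(L\min\{1,(\ln L/\ln b)^2\}\big)$$

in expectation. The bound is tight under histogram pruning, and also when the width is randomly jittered by any fixed percentage. Under either rule, the loss per token vanishes if and only if the width is superpolynomial in $L$. For an exactly constant width we prove a lower bound that is smaller by a factor of at most $O(\ln^2L)$. Finally, periodically discarding all hypotheses but one makes the upper bound per token independent of $L$.

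## 1 Introduction

Search-based training of a sequence labeler compares the gold tagging with a few high-scoring taggings. The SAPO algorithm of Sun, Ma, Zhang and Ren [1] finds the $n$ best taggings, normalizes their probabilities within this list, and makes a perceptron-style update. Its analysis assumes an exact list. A footnote adds that beam search may be substituted, and that width 50 gave nearly the same results.

Those experiments use samples of a few dozen tokens. How wide must the beam be on longer inputs? Two answers suggest themselves.

- A large constant may be enough. A chain remembers only one label, and on a tree with independent random scores the loss per step is of order $1/\ln^2b$ however deep the tree is [2, 3].
- An enormous width may be needed. A long sentence contains many nearly tied local decisions. Their combinations give about $e^{c\sqrt L}$ nearly optimal prefixes, all competing for places in the beam.

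We show that the answer lies between these. The beam does fill with near-copies of its best hypothesis, but the resulting pressure also deletes them. The balance between the two effects determines the loss.

We make three contributions.

- **An upper bound.** The loss per token is $O((\ln L/\ln b)^2)$ for each of three pruning rules.
- **A matching lower bound.** For histogram pruning and jittered widths, the bound is tight up to widths $\exp(L^{1/2-\sigma})$, for any $\sigma>0$. A small loss of $\varepsilon$ per token therefore needs width $L^{\Theta(1/\sqrt\varepsilon)}$.
- **Consequences for training and search.** The same law governs the bias of the SAPO update along the weight vector. A beam of fixed width that is periodically narrowed to one hypothesis beats these polynomially wide beams.

## 2 Model and method

We first describe the scores and the search, and then discuss their scope.

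### 2.1 Beam search on a smoothed chain

There are $K\ge2$ labels and a fixed start label $y_0$. A prefix has score

$$S(y_{1:t})=\sum_{s=1}^t\big[\mu_s(y_{s-1},y_s)+v_s(y_s)+u_s(y_s)\big].$$

The numbers $\mu_s(a,q)\in[-M,M]$ are arbitrary and fixed. They may come from any sentence and any weights. The variables $u_s(q)$ and $v_s(q)$ are independent, with a common density $f$ satisfying

$$c_0e^{-r}\le f(r)\le C_0e^{-r}\quad(r\ge0),\qquad f(r)\le C_0e^{2r}\quad(r<0)\tag{1}$$

for positive constants $c_0,C_0$. Gumbel and exponential noise both qualify. Since $M$ is arbitrary, the noise may be small relative to the given scores.

Each edge is perturbed at both endpoints: edge $s$ carries $\mu_s(a,q)+u_{s-1}(a)+v_s(q)$, with $u_0=0$, and the end-of-sentence edge carries $u_L$. The running score available to the search is therefore the *provisional score*

$$S^-(y_{1:t})=S(y_{1:t})-u_t(y_t).$$

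**Algorithm 1 (beam search).**

1. Let $\mathcal B_0$ contain the empty prefix.
2. For $t=1,\dots,L$, extend every member of $\mathcal B_{t-1}$ by every label. Rank these *candidates* by $S^-$ and prune them to obtain $\mathcal B_t$.
3. Return the members of $\mathcal B_L$ in decreasing order of $S$.

For an integer $b\ge2$ we consider three pruning rules. Each keeps all candidates when there are too few to prune.

- **Plain.** Keep the best $b$.
- **Histogram** (after [4]). Divide the score axis into bins $[i\omega,(i+1)\omega)$ for a fixed $\omega>0$. Keep the best $b$, and any others in the same bin as the $b$-th.
- **Jittered.** Keep the best $b_t$. The widths $b_t$ are independent and uniform on the integers in $[b,(1+\delta)b]$, for a fixed $\delta\in(0,1]$.

We study

$$\mathrm{Loss}=\max_{y\in\{1,\dots,K\}^L}S(y)-\max_{y\in\mathcal B_L}S(y).$$

### 2.2 Comparison and discussion

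Algorithm 1 uses one global beam and does not merge hypotheses that end in the same label. A decoder that exploits the chain structure can instead keep the best $n$ prefixes per label, which is exact [5]. Our question concerns the generic search, which needs only prefix scores.

The details of the pruning used in [1] are not specified there. Our constants are not optimized, so our results do not conflict with its experiments on short inputs.

## 3 Theoretical analysis

Throughout, $c$ and $C$ denote positive constants that depend only on $K,M,f,\omega,\delta$. Their values may change from line to line.

### 3.1 Width, length, and loss

**Theorem 1 (Upper bound).** *For all three rules and all $b,L\ge2$,*

$$\mathbb E\,\mathrm{Loss}\le CL\min\Big\{1,\Big(\frac{\ln L}{\ln b}\Big)^2\Big\}.$$

**Theorem 2 (Lower bounds).**

*(a) Use histogram or jittered pruning, and fix $\sigma\in(0,1/2)$. There is $c_\sigma>0$ such that, for all sufficiently large $L$ and all $2\le b\le\exp(L^{1/2-\sigma})$,*

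$$\mathbb E\,\mathrm{Loss}\ge c_\sigma L\min\Big\{1,\Big(\frac{\ln L}{\ln b}\Big)^2\Big\}.$$

*(b) For all three rules, $\mathbb E\,\mathrm{Loss}\ge cL/\ln^2b$ whenever $\ln^2b\le cL$.*

*Both bounds also hold for the expected number of tokens on which the best beam output differs from the exact optimum.*

The proofs are in the Appendix. Both theorems hold for every choice of the scores $\mu$.

The following heuristic explains the law. Suppose search errors occur at rate $\varepsilon$. Then the eventual winner passes within $z$ of the pruning threshold about once every $1/(\varepsilon z)$ steps. Each such passage deletes its variants that trail it by more than $z$.

Between passages, the chain supplies $k$ near-ties costing at most $z/k$ each, where $k\approx1/\sqrt\varepsilon$. Each near-tie doubles the number of variants. This happens at each of about $\ln L$ dyadic scales $z$. The beam is therefore full when $\ln b\approx\ln L/\sqrt\varepsilon$.

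### 3.2 Consequences

The first consequence follows directly from the theorems.

**Corollary 3 (Required width).** *Under histogram or jittered pruning,*

$$\mathbb E\,\mathrm{Loss}=o(L)\quad\Longleftrightarrow\quad \ln b/\ln L\to\infty.$$

*Under all three rules, the expected total loss tends to infinity if $\ln b=o(\sqrt L)$, and to zero if $\ln b/(\sqrt L\ln L)\to\infty$.*

Now write $S(y)=\mathbf w^\top\mathbf F(\mathbf x,y)$. The search enters the SAPO update only through

$$\bar{\mathbf F}=\sum_{i=1}^nP_i\,\mathbf F(\mathbf x,y^{(i)}),$$

where $P$ is the softmax of the scores in the list. We have $\mathbf w^\top\bar{\mathbf F}=\ln\sum_ie^{S(y^{(i)})}-\mathrm{Entropy}(P)$. This quantity lies at most $\ln n$ below the best score in the list, and it cannot exceed that score. This proves the next statement.

**Corollary 4 (Bias of the update).** *For exact and beam lists of size $n\le b$,*

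$$\big|\mathbf w^\top(\bar{\mathbf F}_{\rm exact}-\bar{\mathbf F}_{\rm beam})-\mathrm{Loss}\big|\le\ln n.$$

The dependence on length is caused by old variants, and it can be removed by discarding them.

**Corollary 5 (Periodic narrowing).** *Use plain pruning with $b\ge\max\{K,16\}$. After every $\lceil\ln^2b\rceil$ steps, keep only the hypothesis with the largest $S$. Then, for every $L$,*

$$\mathbb E\,\mathrm{Loss}\le CL\Big(\frac{\ln\ln b}{\ln b}\Big)^2.$$

Thus, for every $A>0$, some fixed width with periodic narrowing outperforms histogram or jittered beams of width $L^A$ on all sufficiently long sentences.

Some condition on the widths is necessary for any lower bound. Take $K=2$ and keep $t+1$ hypotheses at step $t$. Each label has only $t$ candidates, so the best candidate of each label always survives, and the search is exact. Binning and jitter exclude such coincidences between the width and the number of candidates.

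## 4 Related work

The closest theory concerns branching random walks with selection. Brunet and Derrida [2] predicted that keeping $b$ particles reduces the speed by order $1/\ln^2b$. Bérard and Gouéré [3] proved this under moment conditions. In that model, different hypotheses receive independent scores. In a chain, hypotheses with the same last label share all future scores, so small differences between them persist. Theorems 1 and 2(a) show that this multiplies the loss by order $\ln^2L$, until the loss becomes linear.

Redundant hypotheses are a known practical problem, and merging them helps in translation and speech recognition [6, 7]. Prabhavalkar et al. [7] note that diversity declines on longer utterances. We know of no earlier bound quantifying that decline. Recent analyses of beam search for language-model reasoning [8, 9] concern sampled continuations and noisy scorers. Early update and violation-fixing [10, 11] adapt the perceptron to search errors, without estimating how often the errors occur.

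Our input model follows smoothed analysis [12]. The lower bound uses the classical one-sided maximal inequality of Hardy and Littlewood, whose short proof we include.

## 5 Conclusions and future work

Under histogram or jittered pruning on a smoothed chain, the loss per token has order $\min\{1,(\ln L/\ln b)^2\}$ for widths up to $\exp(L^{1/2-\sigma})$. No polynomial width makes such a beam an asymptotically faithful replacement for exact search.

For plain pruning we have not closed the gap between Theorems 1 and 2(b). We conjecture that Theorem 1 is tight there too. The only step of the proof that uses binning or jitter is Lemma 3. It also remains to determine the rate for noise with other tails.

## Appendix: Proofs

We first reduce the loss to a measure of crowding. We then bound that measure from above and from below.

### A.1 Loss and crowding

Continue the chain beyond $L$ with $\mu=0$ and fresh noise. Put $b_t=b$ when there is no jitter, and $\omega=0$ when there are no bins. Let $\mathcal F_t$ be generated by the noise and widths through step $t$. Almost surely, distinct prefixes have distinct scores. By (1), the difference of two noise variables has density at most $Ce^{-|r|}$.

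We use the following terms.

- The *leader* is the member of $\mathcal B_t$ with the largest $S$. Its score is $\ell_t$.
- A *class* is a nonempty set consisting of all members of $\mathcal B_t$ with a given last label.
- The *cost* of a candidate is its score gap to the best candidate with the same label. Survivors retain their costs.

A label survives exactly when its best candidate does, so every class has a member of cost zero.

Let $X_t$ be the gap in $S$ between the leader and the $\lceil b/K\rceil$-th best member of $\mathcal B_t$. Put $X_t=\infty$ if there is no such member. Our measure of crowding is

$$\kappa_t=e^{-2X_t}\in[0,1].$$

Consider step $t+1$, and omit the time index on its noise. Let $m_q$ be the best provisional score with label $q$. Let $q^*$ maximize $m_q$, and put $d_q=m_{q^*}-m_q$. Label $q^*$ survives, and

$$|m_q-\ell_t-v(q)|\le M.\tag{2}$$

Suppose a candidate with label $q$ and cost at most 1 is pruned. At least $b$ candidates beat it, and they have at least $\lceil b/K\rceil$ parents. One of these candidates therefore has provisional score at most $\ell_t-X_t+M+\max_av(a)$. By (2), the event

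$$E_q=\{\max_av(a)-v(q)\ge X_t-2M-1\}$$

must occur. Moreover,

$$\mathbb P(E_q\mid\mathcal F_t)\le Ce^{-X_t},\qquad e^{-d_q}\le Ce^{-X_t}\ \text{ on }E_q.\tag{3}$$

Call label 2 *dominant* at a step if

$$u(2)+v(2)>u(q)+v(q)+4M+1\quad\text{for all }q\ne2.$$

The exact optimum then uses label 2 at that step. Also, the best candidate with label 2 exceeds every candidate with another label by more than $2M+1$ in $S$.

**Lemma 1.** *Condition on $\mathcal F_t$, and let $z\in[0,1]$.*

*(a) With probability at least $c\kappa_t$, label 2 is dominant at step $t+3$ and does not survive.*

*(b) With probability at least $cz\kappa_t$, label 2 is dominant at step $t+3$, it survives, and all members of its class have cost at most $z$.*

*Proof.* Assume $X_t<\infty$. Require all noise at steps $t+1$ and $t+2$ to lie in $[0,1]$, and require $b_{t+3}\le b_{t+2}$. This has probability at least $c$.

At least $b$ members of $\mathcal B_{t+1}$ then score at least $\ell_t-X_t-M$. Since $Kb\ge b_{t+2}$, at least $b_{t+2}$ members of $\mathcal B_{t+2}$ score at least $\ell_t-X_t-2M$. Also, $\ell:=\ell_{t+2}\le\ell_t+2M+4$.

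Let $\tau$ be the $b_{t+3}$-th largest value of $S(y)+\mu_{t+3}(y_{t+2},1)$ over $y\in\mathcal B_{t+2}$. Then $\ell-X_t-C\le\tau\le\ell+M$. At step $t+3$, require

$$\tau+v(1)-\ell-M-\omega\in[2,3],\qquad v(q)\in[0,1]\quad(q\ge3).$$

This has probability at least $ce^{-X_t}$. Let $\theta=\tau+v(1)$, rounded down to a bin edge under histogram pruning. Then $\theta-\ell-M\in[2,3+\omega]$.

Every candidate below $\theta$ is pruned, including all those with labels $q\ge3$. The best candidate with label 2 survives if $m_2>\theta$, since it is then among the best $b_{t+3}$ or in the last retained bin. By (1) and (2), $m_2-\theta$ has conditional density at least $c$ on $[-1,1]$. Require it to lie in $(-1,0)$ for (a), and in $(0,z)$ for (b).

Finally, require $u(2)\ge X_t+C$ and $u(q)\in[0,1]$ for $q\ne2$. For large $C$ this makes label 2 dominant. It has probability at least $ce^{-X_t}$. ∎

**Lemma 2.** *We have*

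$$c\sum_{t=0}^{L-3}\mathbb E\kappa_t\le\mathbb E\,\mathrm{Loss}\le C\sum_{t=0}^{L-1}\mathbb E\kappa_t.$$

*The lower bound also holds for the expected number of differing tokens.*

*Proof.* Let $B_t(a)$ be the best additional score obtainable from label $a$ at time $t$ through time $L$. Changing $a$ affects only one term $\mu$, so $|B_t(a)-B_t(q)|\le2M$. Put

$$V_t=\max_{y\in\mathcal B_t}\,[S(y)+B_t(y_t)].$$

Then $V_t$ is nonincreasing, and $\mathrm{Loss}=V_0-V_L$. A decrease requires a label to be lost, so

$$V_t-V_{t+1}\le\sum_{q\ne q^*}\mathbf 1_{E_q}\big(u(q)-u(q^*)-d_q+2M\big)_+.$$

Averaging over $u$ bounds each positive part by $Ce^{-d_q}$. By (3), the conditional expectation of the sum is at most $C\kappa_t$.

Conversely, the event in Lemma 1(a) gives $V_{t+2}-V_{t+3}\ge1$. It also forces the beam output and the optimum to differ at position $t+3$. ∎

### A.2 Recursion formula and upper bound

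For $\beta>0$, define

$$Z_{t,a}(\beta)=\sum_{y\text{ in class }a}e^{-\beta\,\mathrm{cost}(y)},\qquad H_t(\beta)=\max_a\ln Z_{t,a}(\beta).$$

The function $H_t$ is nonnegative and nonincreasing in $\beta$, and $H_0=0$.

Let $g_{a,q}$ be the cost of the candidate obtained by extending the best member of class $a$ by label $q$. Then

$$Z_{t+1,q}(\beta)\le\sum_ae^{-\beta g_{a,q}}Z_{t,a}(\beta).\tag{4}$$

For each $q$, one of the $g_{a,q}$ is zero. Hence

$$H_{t+1}(\beta)\le H_t(\beta)+\min\{\ln K,I_t\},\qquad I_t=\sum_q\sum_{a\ne a'}e^{-\beta|g_{a,q}-g_{a',q}|}.\tag{5}$$

The classes at time $t$ are determined before $u_t$ is revealed. The difference $g_{a,q}-g_{a',q}$ equals $u_t(a')-u_t(a)$ plus a quantity determined by then. Its conditional density is bounded, so $\mathbb EI_t\le C/\beta$.

Put $R_t=H_t(\beta)+I_t-H_{t+1}(\beta)\ge0$. Telescoping gives

$$\mathbb EH_t(\beta)\le Ct/\beta,\qquad\sum_{t<L+4}\mathbb ER_t\le CL/\beta.\tag{6}$$

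**One scale.** Define

$$\Delta_t(\beta)=\min\{H_t(\beta)-H_t(2\beta),\ \beta\},$$

and apply Lemma 1(b) with $z=\Delta_t/(2\beta)$. On its event,

$$Z_{t+3,2}(\beta)\le e^{\Delta_t/2}Z_{t+3,2}(2\beta).$$

Dominance gives $g_{a,q}\ge1$ at the next step for every $a\ne2$. By (4) and (5),

$$e^{H_{t+4}(\beta)}\le C\big(e^{\Delta_t/2+H_t(2\beta)}+e^{H_t(\beta)-\beta}\big)\le Ce^{H_t(\beta)-\Delta_t/2}.$$

Thus $R_t+\dots+R_{t+3}\ge(\Delta_t/2-C)_+$ with conditional probability at least $c\kappa_t\Delta_t/\beta$. Sum over $t$ and use (6). Since $\kappa_t\le1$, we obtain

$$\sum_{t<L}\mathbb E\big[\kappa_t\Delta_t(\beta)^2\big]\le CL\qquad\text{for every }\beta>0.\tag{7}$$

**Proof of Theorem 1.** Put $\alpha=\ln b/\ln L$. Lemma 2 always gives the bound $CL$, so we may assume that $\alpha$ exceeds a large constant. We may also assume $b<K^L$, since otherwise nothing is pruned.

Let $\beta_j=2^j\alpha/4$ and $J=\lceil3\log_2L\rceil$, so that $\beta_J\ge L^3$. If $X_t\le\ln L$, some class has at least $b/K^2$ members of cost at most $\ln L$. In that case

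$$H_t(\beta_0)\ge\ln(b/K^2)-\tfrac14\ln b\ge\tfrac12\ln b+1.$$

Suppose also that $H_t(\beta_J)\le1$. Then either $\Delta_t(\beta_j)=\beta_j$ for some $j<J$, or telescoping gives $\sum_{j<J}\Delta_t(\beta_j)\ge\frac12\ln b$. Applying Cauchy–Schwarz in the latter case, we find that in all cases

$$\kappa_t\le L^{-2}+H_t(\beta_J)+\kappa_t\sum_{j<J}\Big(\frac1{\beta_j^2}+\frac{4J}{\ln^2b}\Big)\Delta_t(\beta_j)^2.$$

By (6) and (7),

$$\sum_{t<L}\mathbb E\kappa_t\le\frac CL+CL\Big(\frac1{\alpha^2}+\frac{J^2}{\ln^2b}\Big)\le\frac{CL}{\alpha^2}.$$

The last step uses $\alpha\le CL$. Lemma 2 finishes the proof. ∎

### A.3 Cuts and ties

Call a class *viable* if its best member is within $2M+1$ of the leader in $S$. For $z\in(0,1]$, say that a step has a *$z$-cut* if some label that is viable after the step loses a candidate that

- has cost at most $z$, and
- is among the best $\lceil bz\rceil$ candidates with that label.

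A $z$-cut is also a $z'$-cut for $z'\ge z$.

**Lemma 3.** *Under histogram or jittered pruning,*

$$\mathbb P(\text{step }t+1\text{ has a }z\text{-cut}\mid\mathcal F_t)\le Cz\kappa_t.$$

*For $z=1$ this also holds under plain pruning.*

*Proof.* Let $A_q$ be the event that label $q$ survives but loses such a candidate. It is determined before $u$ is revealed, and $A_q\subseteq E_q$.

Viability requires $u(q)-u(q^*)\ge d_q-2M-1$. On $A_q$, this has conditional probability at most $Ce^{-d_q}\le Ce^{-X_t}$. It therefore suffices to prove

$$\mathbb P(A_q\mid\mathcal F_t)\le Cze^{-X_t}.\tag{8}$$

For $z=1$, this follows from (3).

For general $z$, let $U\subseteq\mathbb R$ be any set determined by $\mathcal F_t$, $b_{t+1}$ and $(v(a))_{a\ne q}$ that meets each unit interval in length at most $Cz$. We claim that

$$\mathbb P(v(q)\in U,\ E_q\mid\mathcal F_t)\le Cze^{-X_t}.\tag{9}$$

If $X_t\le2M+1$, drop $E_q$ and use (1). Otherwise, $E_q$ and $v(q)\in[i,i+1)$ imply $\max_{a\ne q}v(a)\ge X_t-2M-1+i$. The probability in (9) is then at most

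$$Cze^{-X_t}\sum_{i\in\mathbb Z}e^{-i}\sup_{[i,i+1)}f.$$

The sum is finite by (1), which proves the claim.

Under histogram pruning, $A_q$ implies $m_q\in\omega\mathbb Z+[0,z)$. Thus (9) gives (8).

Under jittered pruning, let $\rho(r)$ count the candidates with other labels whose provisional scores exceed $r$. On $A_q$,

$$\rho(m_q)<b_{t+1}\le\rho(m_q-z)+\lceil bz\rceil-1.$$

If $b_{t+1}\le\rho(m_q-z)$, then $m_q$ is within $z$ of the $b_{t+1}$-th best score among the other labels, and (9) applies. Otherwise, $b_{t+1}$ belongs to a set of at most $bz$ integers determined by $\mathcal F_t$ and $v$. This has conditional probability at most $z/\delta$. Multiplying by $\mathbb P(E_q\mid\mathcal F_t)$ proves (8). ∎

For $g\in(0,1]$, say that a *$g$-tie starts at time $s$* if:

- classes 1 and 2 are viable at time $s+1$;
- extending their best members by label 1 gives two candidates of cost at most $g$;
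- class 1 is the only viable class at time $s+2$.

**Lemma 4.** *If $X_s>2M+2$, a $g$-tie starts at $s$ with probability at least $cg$, given $\mathcal F_s$.*

*Proof.* At step $s+1$, require all $v(q)\in[0,1]$. No event $E_q$ occurs, so every label survives. Require $u(q)\in[0,1]$ for $q\ge3$, and $u(1)\in[8M+4,8M+5]$.

Next require $u(2)$ to make the extensions of the best members of classes 1 and 2 by label 1 differ by at most $g$. By (2), this places $u(2)$ in an interval of length $2g$ contained in $[0,C]$. The two classes are now viable, and both lead every other class by more than $2M$. One of the two extensions therefore has cost zero.

At step $s+2$, require $v(1)\ge4M+4$ and all other noise to lie in $[0,1]$. Label 1 survives and is the only viable label. By (1), these requirements together have probability at least $cg$. ∎

Let $\nu_s(\zeta)$ be the minimum, over viable classes at time $s$, of the number of members with cost at most $\zeta$. Always $\nu_s(\zeta)\ge1$ for $\zeta\ge0$.

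The best candidate of each label extends the best member of a viable class. That entire class is copied among the label's candidates with unchanged costs. Hence, if step $s+1$ has no $z$-cut,

$$\nu_{s+1}(\zeta)\ge\min\{\nu_s(\zeta),\lceil bz\rceil\}\qquad(\zeta\le z).\tag{10}$$

A $g$-tie copies two viable classes into the only class that remains viable. If neither of its steps has a $z$-cut, then

$$\nu_{s+2}(\zeta+g)\ge\min\{2\nu_s(\zeta),\lceil bz\rceil\}\qquad(\zeta+g\le z).\tag{11}$$

### A.4 Lower bounds

Fix an integer $J\ge1$, with $J=1$ under plain pruning. Let $\Lambda$ be a large integer constant, and set

$$k=2\Big\lceil\frac{\log_2b}{J}\Big\rceil,\qquad T=4\Lambda k^2,\qquad\varepsilon=\frac1{\Lambda T}.$$

Call a time $t$ *calm* if

$$\sum_{r=s}^t\kappa_r\le\varepsilon(t-s+1)\qquad\text{for every }0\le s\le t.$$

**Lemma 5.** *For sufficiently large $\Lambda$, every $t\ge2^JT$ is calm with probability at most $1/2$.*

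*Proof.* For $0\le j<J$, put $z_j=2^{-j}$ and $g_j=z_j/(2k)$, and define the block

$$Q_j=\{s:(2^j-1)T<t-s\le(2^{j+1}-1)T\}.$$

It contains $2^jT$ times, which we divide into consecutive pairs. Call level $j$ *good* if both of the following hold.

1. No step $s+1$ with $s\in Q_0\cup\dots\cup Q_j$ has a $z_j$-cut.
2. For at least $k$ pairs in $Q_j$, a $g_j$-tie starts at the first time of the pair.

Let $G_j$ be the number of good levels among $0,\dots,j-1$.

*Step 1: a calm time cannot have $G_j\ge j/2$ for all $1\le j\le J$.*

Suppose these inequalities hold. In particular, level 0 is good. Process the good levels in decreasing order, which is their order in time.

Suppose $\nu(z_j/2)\ge N$ at the start of a good block $Q_j$. Since $kg_j=z_j/2$, equations (10) and (11) give

$$\nu(z_j)\ge\min\{2^kN,\lceil bz_j\rceil\}$$

at the end of the block. By (10), this remains true through time $t$. It supplies the hypothesis for the next good level.

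Starting with $N=1$ and unrolling, we obtain

$$\nu_t(1)\ge\min\Big\{2^{kG_J},\ \min_{j\text{ good}}b\,2^{-j+kG_j}\Big\}\ge b,$$

because $k\ge2$ and $kJ/2\ge\log_2b$. The leader's class is viable, so $X_t\le1$. Then $\kappa_t\ge e^{-2}>\varepsilon$, and $t$ is not calm.

*Step 2: a block with little crowding rarely spoils any level.*

For $s\in Q_i$, let $r_s$ count the levels $j\in[i,J)$ for which step $s+1$ has a $z_j$-cut. Lemma 3 gives

$$\mathbb P(r_s>h\mid\mathcal F_s)\le C\kappa_s2^{-i-h}\qquad(h=0,1,\dots),$$

so $\mathbb E[r_s^2\mid\mathcal F_s]\le C\kappa_s2^{-i}$.

Let $\chi_s$ indicate that the sum of $\kappa$ over $Q_i$, up to and including $s$, is at most $\varepsilon2^{i+1}T$. This indicator is $\mathcal F_s$-measurable. If $t$ is calm, every $\chi_s$ equals 1. In all cases,

$$\sum_{s\in Q_i}\chi_s\,\mathbb E[r_s^2\mid\mathcal F_s]\le C\varepsilon T=C/\Lambda.$$

Write $\mathbb E_i$ for expectation conditional on the start of $Q_i$. Expand the square below and condition the later factor in each cross term. Since $r_s\le r_s^2$,

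$$\mathbb E_i\Big(\sum_{s\in Q_i}\chi_sr_s\Big)^2\le C/\Lambda+2(C/\Lambda)^2.\tag{12}$$

Let $D_i$ be the event that all $\chi_s$ in $Q_i$ equal 1 but condition 2 fails at level $i$. When all these indicators equal 1, the number of times in $Q_i$ with $X_s\le2M+2$ is at most

$$e^{4M+4}\varepsilon2^{i+1}T\le2^iT/4$$

for large $\Lambda$. At least $2^iT/4$ pairs therefore start at times to which Lemma 4 applies.

Revealing these pairs in order gives

$$\mathbb E_i\mathbf 1_{D_i}\le\mathbb P\big(\mathrm{Bin}(2^iT/4,\,cg_i)<k\big)\le C/\Lambda.\tag{13}$$

The last inequality is Chebyshev's, since the binomial mean is $c\Lambda k/2$.

*Step 3: combining the blocks.*

Define the nonnegative integers

$$Y_i=\mathbf 1_{D_i}+\sum_{s\in Q_i}\chi_sr_s,$$

with $Y_i=0$ for $i\ge J$. By (12) and (13), we can choose $\Lambda$ so that

$$\mathbb E_iY_i\le\mathbb E_iY_i^2\le1/256.$$

In decreasing order of $i$, the variables $Y_i-\mathbb E_iY_i$ are martingale differences. Chebyshev's inequality gives

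$$\mathbb P\Big(\sum_{i<p}Y_i\ge p/4\Big)\le\frac{p/256}{(p/8)^2}=\frac1{4p}.$$

Sum this over $p=1,2,4,\dots$, and round each $j$ up to a power of two. With probability at least $1/2$, we have $\sum_{i<j}Y_i<j/2$ for every $j\ge1$.

If $t$ is calm, $\sum_{i<j}Y_i$ bounds the number of levels below $j$ that are not good. On the event just described, calmness would therefore give $G_j\ge j/2$ for all $j\le J$. This contradicts Step 1. ∎

**Proof of Theorem 2.** Take the largest time $t\le L-3$ that is not calm, and an interval $[s,t]$ witnessing this. Repeat among the times before $s$. The resulting disjoint intervals cover all non-calm times up to $L-3$, and $\kappa$ averages more than $\varepsilon$ on each. Therefore

$$\sum_{t\le L-3}\kappa_t\ge\varepsilon\,\#\{t\le L-3:t\text{ is not calm}\}.$$

If $2^JT\le L/2$, Lemma 5 shows that the right side has expectation at least $\varepsilon L/8$. By Lemma 2,

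$$\mathbb E\,\mathrm{Loss}\ge cL/k^2,$$

and the same bound holds for the expected number of differing tokens.

For (a), take $J=\lceil\sigma\log_2L\rceil$. Then $k\le C_\sigma\max\{1,\ln b/\ln L\}$. Also,

$$2^JT\le CL^\sigma\ln^2b\le CL^{1-\sigma}\le L/2$$

for large $L$.

For (b), take $J=1$. Then $k\le C\ln b$, and $2T\le L/2$ whenever $\ln^2b\le cL$. ∎

### A.5 Periodic narrowing

**Proof of Corollary 5.** Put $T=\lceil\ln^2b\rceil$. Narrowing divides the search into segments of length at most $T$. Each starts from a single label and uses fresh noise.

Relative to the best continuation from its starting label, a segment of length $T'\ge2$ loses at most $CT'\ln^2T/\ln^2b$ in expectation, by Theorem 1. A segment of length 1 loses nothing, because $b\ge K$.

Changing a segment's starting label changes its optimum by at most $2M$. There are at most $L/T$ narrowings, so

$$\mathbb E\,\mathrm{Loss}\le CL\frac{\ln^2T}{\ln^2b}+\frac{2ML}{T}\le CL\Big(\frac{\ln\ln b}{\ln b}\Big)^2.\qquad∎$$
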